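# Good Fit Precludes Optimal Filtering of Rapidly Sampled Smooth Signals in Unit-Variance Gaussian Recurrent Harmoniums

Claude

*Autonomous unpublished manuscript*

## Abstract

The recurrent exponential-family harmonium (rEFH) is trained as a density estimator for its current observation together with its own previous hidden means. Makin, Dichter, and Sabes (2016) proved that, under a finite-mixture condition, a perfect fit yields optimal filtering. They suggested that the conclusion may survive without that condition. We show that it is reversed in the rEFH with unit-variance Gaussian units.

The data are noisy observations of a stationary Gaussian signal of order $d\ge2$, sampled at interval $\delta\to0$. The Kalman filter has mean square error of order $\delta^{1-1/(2d)}$. Every such network with bounded Kullback–Leibler misfit, whatever its width, has error at least of order $\delta^{2/3}$, the rate of an exponential moving average. Coming within a constant factor of the Kalman error costs $\frac{d-1}{4}\log(1/\delta)\pm O(1)$ nats of misfit. We determine the whole trade-off between these extremes up to constants, and attain it with at most $d$ hidden units. For state-space signals, the obstruction vanishes if the recurrent units are given their own variances, or if the network conditions on its past instead of generating it.

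## 1. Introduction

We are concerned with networks that learn to filter without propagating gradients backward in time. Such a network must decide what to remember before it sees what the memory is good for. One appealing principle is to have it build a generative model of its own inputs, including its previous state.

The rEFH implements this principle with an exponential-family harmonium (Welling et al., 2004) whose hidden means are fed back as data (Makin et al., 2015). Building on Makin and Sabes (2014), Makin et al. (2016) proved that a perfectly fitted rEFH retains all information about the current state of the world. Their proof requires the data and model distributions to be identifiable finite mixtures of a common family.

Their experiments pointed to two stronger claims. The first is that the mixture condition may be dispensable. The second is that extra hidden units can close the gap to the recurrent temporal RBM (RTRBM) of Sutskever et al. (2009). The main evidence was that an rEFH with Bernoulli hidden units tracks a second-order oscillator from reports of position alone. Abdulsalam and Makin (2023) reported further experiments and carried the principle over to variational autoencoders. We know of no earlier lower bound for the rEFH.

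We examine both claims for Gaussian units. Here the fed-back means lie in the support of the recurrent units, so the fit can be measured without replacing means by samples. The network is a probabilistic relative of recursive PCA (Voegtlin, 2005). Familiar limits on linear recurrent memory (White et al., 2004; Ganguli et al., 2008; François et al., 2025) cannot settle the question, because a linear network with $d$ units can already run the Kalman filter of a $d$-dimensional system. Any obstruction must come from the demand that the network also fit its inputs.

We show that this demand is an obstruction at every width, provided that the recurrent units have the same variance as the hidden units they copy. For a second-order signal, the least error compatible with a misfit of $\varepsilon+O(1)$ nats is of order
$$\max\{\delta^{2/3}e^{-\varepsilon/3},\ \delta^{3/4}\}.$$
The network must therefore become a worse density estimator in order to become a better filter. We prove the corresponding law for every order, bound the error at stationary points of the learning rule for a single sensor, and exhibit two architectures that escape the law. We make no claim about Bernoulli hidden units.

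## 2. Theory

We first set out the model and the idea of the argument (Section 2.1). We then prove the lower bound (Section 2.2), construct networks that meet it (Section 2.3), and turn to training (Section 2.4).

### 2.1 Strategy for bounding the filtering error

**The data.** Let $S_t$ be a real, zero-mean, stationary Gaussian signal, reported by $M$ sensors:
$$Y_t=hS_t+\xi_t .$$
Here $h\in\mathbb R^M$ is a unit vector, and the $\xi_t\sim\mathcal N(0,I)$ are independent of each other and of $S$. We write $z=e^{i\omega}$, and $\int$ for $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$. The signal has *order* $d$ if its spectral density $g$ satisfies
$$\frac1K\,\frac{\delta^{2d-1}}{(\delta+|\omega|)^{2d}}\ \le\ g(\omega)\ \le\ K\,\frac{\delta^{2d-1}}{(\delta+|\omega|)^{2d}}. \tag{1}$$
Section 4.1 verifies this, with $d=2$, for an oscillator sampled at interval $\delta$.

Positive constants $c,C$ depend only on $d,K,M$, and may change from line to line. We assume $\delta\le\delta_0$, where $\delta_0$ also depends only on $d,K,M$. Integrating (1) gives
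$$\int\omega^{2k}g\le C\delta^{2k}\qquad(0\le k\le d-1). \tag{2}$$
In particular the signal power $s=\operatorname{Var}S_t$ is at most $C$.

**The model.** A *Gaussian rEFH* has $N$ hidden units $Z_t$, visible vector $V_t=(R_{t-1},Y_t)$, weights $G=[U\ W]$, and joint density
$$q(Z_t,V_t)\propto\exp\{-\tfrac12|Z_t|^2-\tfrac12|V_t|^2+Z_t^\top GV_t\}.$$
This is the model of Makin et al. (2016) with standard normal base measures. It is normalizable exactly when $\|G\|<1$, which we assume. The hidden means obey
$$R_t=GV_t=UR_{t-1}+WY_t,$$
and we work with the stationary solution of this recursion.

Under the model, $V_t$ has precision $J=I-G^\top G$. Let $\Sigma$ be its covariance under the data distribution $p$, and let $\lambda_1\le\dots\le\lambda_{N+M}$ be the eigenvalues of $J^{1/2}\Sigma J^{1/2}$. The *misfit* and the *error* are
$$\mathcal D=\mathrm{KL}\big(p(V_t)\,\|\,q(V_t)\big)=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i),\qquad \mathcal E=\operatorname{Var}(S_t\mid R_t).$$
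The error thus allows the best possible decoder. Biases would leave $\mathcal E$ unchanged and could only increase $\mathcal D$, so we omit them. The optimal (Kalman) error is $\mathcal E_*=\operatorname{Var}(S_t\mid Y_t,Y_{t-1},\dots)$.

Suppose that a linear estimator of $S_t$ has row transfer function $\Phi$, and put $\psi=1-\Phi h$. Its error is
$$\int|\psi|^2g+\int|\Phi|^2\ \ge\ \int|\psi|^2g+\int|1-\psi|^2. \tag{3}$$
Minimizing pointwise bounds this below by $\int g/(1+g)$. Since $g\ge c$ for $|\omega|\le\delta^{1-1/(2d)}$, we get, for small $\delta_0$,
$$\mathcal E\ge\mathcal E_*\ge c\,\delta^{1-1/(2d)}\ge\delta. \tag{4}$$

**The idea.** Call $|1-a|$ the *rate* of a complex number $a$. To beat a moving average, a filter needs several modes whose eigenvalues have rates between $\delta$ and roughly $\mathcal E$. The model assigns a mode of rate $w$ at least about $1/w$ times the variance that observation noise supplies to it. Only the signal can make up the difference.

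A position estimate receives enough signal. A velocity estimate, scaled to unit gain at frequency $w$, receives only about $(\delta/w)^2$. The model then overestimates its variance, at a cost of about $\log(w/\delta)$ nats. Extra units cannot hide this cost, because the sum of the $\lambda_i$ does not grow with $N$.

### 2.2 Rigorous statement and proof of the lower bound

For $\varepsilon\ge0$ define
$$F(\varepsilon)=\max\Big\{\delta^{1-\frac1{2d}},\ \ \delta^{1-\frac2{3d}}e^{-\frac{2\varepsilon}{3d(d-1)}},\ \ \max_{2\le m<d}\delta^{\frac m{m+1}}e^{-\frac{2\varepsilon}{m^2-1}}\Big\},$$
omitting the last entry when $d=2$. Note that $F(0)=\delta^{2/3}$ for every $d\geq2$.

**Theorem 1.** *Let the signal satisfy (1) with $d\ge2$ and $\delta\le\delta_0$, and let $\varepsilon\ge0$.*

*(a) Every Gaussian rEFH, of any width, with $\mathcal D\le\varepsilon$ has $\mathcal E\ge cF(\varepsilon)$.*

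*(b) Some Gaussian rEFH with at most $d$ hidden units has $\mathcal D\le\varepsilon+C$ and $\mathcal E\le CF(\varepsilon)$.*

By (4) and part (b), $\mathcal E_*\asymp\delta^{1-1/(2d)}$. Bounded misfit therefore forces $\mathcal E/\mathcal E_*$ to grow at least like $\delta^{-1/3+1/(2d)}$. For any sufficiently large fixed $B$, the least misfit among networks with $\mathcal E\le B\mathcal E_*$ is $\frac{d-1}4\log(1/\delta)\pm O(1)$.

The proof of (a) rests on three lemmas. In them we assume $\mathcal D<\infty$, that is, $\Sigma\succ0$. The first says that the cost of width grows faster than any linear function.

**Lemma 2.** *The $\lambda_i$ sum to $M+s$. For every $A\ge0$ there is a $C_A$, depending only on $A,d,K,M$, such that for $0\le n\le\min(d,N)$,*
$$2\mathcal D\ge-\log(\lambda_1\cdots\lambda_n)+AN-C_A .$$

**Proof.** By stationarity,
$$\operatorname{tr}(J\Sigma)=\mathbb E\big[|R_{t-1}|^2+|Y_t|^2-|R_t|^2\big]=M+s.$$
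For $i\le n$, use $\lambda_i-1-\log\lambda_i\ge-1-\log\lambda_i$. For $i>n$, apply $u-1-\log u\ge0$ at $u=e^A\lambda_i$ to get $\lambda_i-1-\log\lambda_i\ge A-e^A\lambda_i$. Now sum over $i$. ∎

The second lemma locates the modes of an accurate filter. It loses a factor exponential in $N$, which Lemma 2 will absorb.

**Lemma 3.** *There is a constant $C_1\geq1$ such that the following holds with $\eta=C_1(N+1)$. If $e^\eta\mathcal E\le\frac12$, there are numbers $e^\eta\mathcal E\ge w_1\ge\dots\ge w_d\ge\delta$ with*
$$e^\eta\mathcal E\ \ge\ \frac{\delta^{2d-1}}{w_1^2\cdots w_{d-1}^2\,w_d}. \tag{5}$$
*Those $w_j$ that exceed $\delta$ are rates of eigenvalues of $U$, counted with multiplicity.*

The third shows that such modes force some of the $\lambda_i$ to be small.

**Lemma 4.** *Suppose that $n\le d$ eigenvalues of $U$, counted with multiplicity, have rates $\delta\le w_n\le\dots\le w_1\le w\le\frac12$. For $2\le m\le d$, put $\theta=1+w(w/\delta)^{2m-2}$. Then*
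$$\lambda_1\cdots\lambda_n\ \le\ C\,\theta^n\Big(\frac w\delta\Big)^{m(m-1)}\prod_{j=1}^n\Big(\frac\delta{w_j}\Big)^{2m-2}.$$

These two lemmas are proved in Appendices A and B.

**Proof of Theorem 1(a).** Put $L=\log(1/\delta)$ and define the lines
$$\ell_m(x)=\tfrac{m-1}2\big(L-(m+1)x\big)\quad(2\le m<d),\qquad \ell_d(x)=(d-1)\big(L-\tfrac{3d}2x\big).$$
The definition of $F$ says that
$$\delta e^x\ge F(\varepsilon)\iff x\ge\tfrac L{2d}\ \text{ and }\ \ell_m(x)\le\varepsilon\ \text{ for all } 2\le m\le d. \tag{6}$$
The lines become steeper as $m$ increases, and $\ell_{m-1}$ meets $\ell_m$ at $x=L/(2m-1)$. Hence $\ell_m$ is the largest of them on $I_m$, where
$$I_m=\Big[\tfrac L{2m+1},\tfrac L{2m-1}\Big]\quad(m<d),\qquad I_d=\Big[0,\tfrac L{2d-1}\Big].$$
For $x\ge L/3$ all of them are nonpositive.

Write $\mathcal E=\delta e^x$. By (4), $x\ge\max\{0,L/(2d)-C\}$. In view of (6), it is enough to show that $\mathcal D\ge\ell_m(x)-C$ whenever $x\in I_m$. For such $x$ we have $\mathcal E\le\delta^{2/3}$.

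Suppose first that $e^\eta\mathcal E>\frac12$. Then $L\le C(N+1)$, so $\ell_m(x)\le dL\le C(N+1)$. Lemma 2, with $n=0$ and $A$ a large constant, gives the claim.

Otherwise, take the $w_j$ of Lemma 3 and put $x_j=\log(w_j/\delta)$. Then $0\le x_j\le x+\eta$, and (5) reads
$$2(x_1+\dots+x_{d-1})+x_d\ge L-x-\eta .$$
This has two consequences:
$$\sum_{j\le d}x_j\ge\tfrac12(L-x-\eta),\qquad \sum_{j\le d}x_j\ge L-dx-d\eta. \tag{7}$$

Apply Lemma 4 to those $w_j$ that exceed $\delta$, with $w=e^\eta\mathcal E$. Since $(2m-1)x\le L$, we have $\theta\le2e^{(2m-1)\eta}$. Lemma 2 then gives
$$2\mathcal D\ \ge\ 2(m-1)\sum_{j\le d}x_j-m(m-1)x-C\eta+AN-C_A .$$
Insert the first inequality of (7) if $m<d$, and the second if $m=d$. In both cases,
$$2\mathcal D\ge2\ell_m(x)-C\eta+AN-C_A .$$
Since $\eta=C_1(N+1)$, choosing $A=CC_1$ removes all dependence on $N$. ∎

### 2.3 Networks that attain the bound

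The construction is a cascade of all-pass filters, a standard device in system identification (Ninness and Gustafsson, 1997). We scale its stages so that the harmonium's energy takes a simple form.

Choose $1\le m\le d$ and rates $1\ge w_1\ge\dots\ge w_m>0$. Put $a_j=1-w_j$ and $\sigma_j=(1-a_j^2)^{1/2}$. Starting from $u_{0,t}=h^\top Y_t$, let
$$\rho_{j,t}=a_j\rho_{j,t-1}+\sigma_ju_{j-1,t},\qquad u_{j,t}=\sigma_j\rho_{j,t-1}-a_ju_{j-1,t},\qquad R_{j,t}=\sqrt{\tfrac{m+1-j}{m+1}}\;\rho_{j,t}.$$
This makes $R_t$ a linear function of $V_t$, and so defines $G$.

Each stage is an orthogonal map, so $\rho_{j,t-1}^2-\rho_{j,t}^2=u_{j,t}^2-u_{j-1,t}^2$. Summing by parts gives
$$V_t^\top JV_t=|Y_t^\perp|^2+\frac1{m+1}\sum_{j=0}^mu_{j,t}^2, \tag{8}$$
where $Y_t^\perp$ is the part of $Y_t$ orthogonal to $h$. The map $V_t\mapsto(u_t,Y_t^\perp)$ is invertible, so $J\succ0$. The $\lambda_i$ are the eigenvalues of $\operatorname{Cov}(u_t)/(m+1)$, together with $M-1$ ones.

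**Lemma 5.** *If $w_m\ge\delta$, the cascade has*
$$\mathcal D\le\sum_{j=1}^m(j-1)\log\frac{w_j}\delta+C,\qquad
\mathcal E\le Cw_1+C\begin{cases}\delta^{2m}/(w_1^2\cdots w_m^2),&m<d,\\[2pt] \delta^{2d-1}/(w_1^2\cdots w_{d-1}^2w_d),&m=d.\end{cases}$$

**Proof.** *Misfit.* By Lemma 2 and (8), $2\mathcal D\le C-\log\det\operatorname{Cov}(u_t)$. Also $\operatorname{Var}u_{0,t}\ge1$. It therefore suffices to show, for $j\geq1$, that the residual of $u_{j,t}$ after regression on $u_{0,t},\dots,u_{j-1,t}$ has variance at least $c(\delta/w_j)^{2j-2}$.

The transfer function from $u_0$ to $u_j$ is $\prod_{i\le j}(1-a_iz)/(z-a_i)$. That of the residual is thus $P/Q$, with
$$Q=\prod_{i\le j}(z-a_i),\qquad P=\sum_{k=0}^jp_k(z-1)^k.$$
The regressors contribute multiples of $z-a_j$ to $P$. Hence
$$P(a_j)=\prod_{i\le j}(1-a_ia_j)\ge w_1\cdots w_j ,$$
and some $k$ has $|p_k|w_j^k\ge w_1\cdots w_j/(j+1)$.

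If $k=j$, then $|p_j|\ge1/(j+1)$. This is the residual's weight on the current observation noise, so its variance is at least $c$.

If $k<j$, consider the frequencies $|\omega|\le\delta$. There $g\ge c/\delta$ and $|Q|\le2^jw_1\cdots w_j$. Moreover,
$$\delta^{-1}\int_{-\delta}^{\delta}|P|^2\,d\omega\ge c|p_k|^2\delta^{2k}.$$
Indeed, as $\delta\to0$ the normalized Gram matrix of the powers of $(z-1)/\delta$ tends to that of the monomials on the segment $[-i,i]$, which is positive definite. So the variance is at least $c(\delta/w_j)^{2k}\ge c(\delta/w_j)^{2j-2}$.

*Error.* Let $\psi_j=a_j(z-1)/(z-a_j)$ and $\psi=\prod_j\psi_j$. The $m$ entries of $R_t$ are linearly independent, since $\Sigma\succ0$. Their transfer functions therefore span all functions $zP(z)/\prod_j(z-a_j)$ with $\deg P<m$. Because $\psi(0)=1$, the function $1-\psi$ is among them. Thus
$$\mathcal E\le\int|\psi|^2g+\int|1-\psi|^2 .$$

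On the unit circle $|z-a_j|^2=w_j^2+a_j|z-1|^2$, so $|\psi_j|\le\min(1,|\omega|/w_j)$. Also $\int|1-\psi_j|^2=w_j/(1+a_j)$. Telescoping the product gives $\int|1-\psi|^2\le m^2w_1$.

For $m<d$, the claimed bound on $\int|\psi|^2g$ follows from (2). For $m=d$, it follows from $\omega^{2d-2}g\le K\delta^{2d-1}\omega^{-2}$ and $\int\min(\omega^{-2},w_d^{-2})\le C/w_d$. ∎

The case $m=1$, $w_1=\delta^{2/3}$ is an exponential moving average, and it has error $O(\delta^{2/3})$.

**Proof of Theorem 1(b).** Write $F(\varepsilon)=\delta e^x$, so that $L/(2d)\le x\le L/3$. Choose $m$ with $x\in I_m$. Take $w_1=\dots=w_{m-1}=\delta e^x$ and $w_m=\delta e^y$, where
$$y=\tfrac12\big(L-(2m-1)x\big)\ \text{ if } m<d,\qquad y=L-(2d-1)x\ \text{ if } m=d.$$
In both cases $0\le y\le x$. Lemma 5 gives $\mathcal E\le C\delta e^x$ and
$$\mathcal D\le\tfrac12(m-1)(m-2)x+(m-1)y+C=\ell_m(x)+C .$$
By (6), this is at most $\varepsilon+C$. ∎

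### 2.4 Training the rEFH

Theorem 1 covers all weights, so it constrains any procedure that keeps the misfit bounded, with or without backpropagation through time. The rule of Makin et al. (2016) ignores the dependence of the data on the weights, however, and need not minimize $\mathcal D$. It might conceivably stop at a poor fit that filters well. For one sensor and fixed signal power, this does not happen.

**Proposition 6.** *In the setting of Theorem 1, let $M=1$. Suppose that the expected weight update vanishes, either for the likelihood gradient with $R_{t-1}$ treated as data, or for $n$-step contrastive divergence with some $n\geq1$. Then, at any width:*

- *if $s$ is an integer, $\mathcal E\ge c\,\delta^{2/3}$;*
- *if $s$ has fractional part $f>0$, $\mathcal E\ge f(1-f)^2$.*

In the second case the error does not even tend to zero with $\delta$. The proof is in Appendix C.

## 3. Alternative extensions of the harmonium to temporal data

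We now identify the feature of the rEFH that is responsible for the bound. Consider two models with the same recursion for $R_t$.

The *Gaussian RTRBM* conditions on $R_{t-1}$ and specifies only
$$q(y\mid r)\propto\exp\{-\tfrac12|y|^2+\tfrac12|Ur+Wy|^2\}. \tag{9}$$
The *free-variance rEFH* generates $R_{t-1}$, but with base measure $\exp\{-\frac12r^\top Dr\}$, where $D$ is positive and diagonal. Its conditional law for $Y_t$ is also (9). Neither model requires $\|G\|<1$.

**Proposition 7.** *Let $S_t$ be a nonzero linear readout of a stable, stationary, $d$-dimensional linear-Gaussian system. With at most $d$ hidden units, the Gaussian RTRBM can attain $\mathcal E=\mathcal E_*$ together with the exact predictive distribution. With the same weights, the free-variance rEFH can attain $\mathcal E=\mathcal E_*$ together with zero misfit.*

**Proof.** Put $y_t=h^\top Y_t$, and write the steady-state Kalman filter as
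$$\hat X_t=A_*\hat X_{t-1}+ky_t,\qquad \mathbb E[S_t\mid Y_{\le t}]=\beta^\top\hat X_t .$$
By restricting to the range of $\operatorname{Cov}\hat X_t$, we may assume that this covariance is nonsingular.

Let $\mu_t=\mathbb E[S_t\mid Y_{<t}]$. Gaussian conditioning gives
$$\beta^\top\hat X_t=(1-\mathcal E_*)\mu_t+\mathcal E_*y_t,\qquad \operatorname{Var}(y_t\mid Y_{<t})=1/(1-\mathcal E_*).$$
In particular $\beta^\top k=\mathcal E_*\in(0,1)$. So there is an invertible $T$ with
$$T^\top T=\frac{\beta\beta^\top}{\beta^\top k}+I-\frac{kk^\top}{|k|^2},\qquad\text{and hence}\qquad T^\top Tk=\beta .$$

Set $R_t=T\hat X_t$, $U=TA_*T^{-1}$ and $W=Tkh^\top$. Then
$$W^\top W=\mathcal E_*hh^\top,\qquad W^\top UR_{t-1}=(1-\mathcal E_*)\mu_th.$$
Thus (9) has mean $\mu_th$ and precision $I-\mathcal E_*hh^\top$, which is the true predictive law.

In the free-variance rEFH, the marginal precision of $R_{t-1}$ is $D-U^\top(I-WW^\top)^{-1}U$. The choice
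$$D=(\operatorname{Cov}R_t)^{-1}+U^\top(I-WW^\top)^{-1}U$$
makes this marginal exact as well. An orthogonal change of hidden coordinates makes $D$ diagonal. ∎

The variances must move in a particular direction. If $D\preceq I$, the new precision satisfies $0\prec J_D\preceq J$. Consequently $\|G\|<1$, $\operatorname{tr}(J_D\Sigma)\le M+s$, and $J_D^{-1}\succeq J^{-1}$. These three facts are all that the proof of Theorem 1(a) needs from the model, so the lower bound still holds. To escape it, some recurrent unit must be modeled as less noisy than the hidden unit it copies.

## 4. Examples

### 4.1 The damped oscillator

Let $X_t$ consist of position and velocity, with
$$X_{t+1}=\begin{bmatrix}1&\delta\\-0.6\,\delta&1-0.05\,\delta\end{bmatrix}X_t+\nu_t,\qquad \nu_t\sim\mathcal N\big(0,\,10^{-3}\operatorname{diag}(4\delta^3,\delta)\big).$$
At $\delta=0.05$ this is the state equation used by Makin et al. (2016). Let $S_t$ be a fixed nonzero multiple of position, and replace their Poisson population by our Gaussian sensors. Then
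$$g(\omega)\ \propto\ \frac{\delta^3\big(1+4|z-1+0.05\,\delta|^2\big)}{|z-1-\delta\mu_+|^2\,|z-1-\delta\mu_-|^2},$$
where $\mu_\pm$ are the roots of $\mu^2+0.05\mu+0.6$.

These roots have negative real part. For small $\delta$, each $|z-1-\delta\mu_\pm|$ is therefore at least $c\delta$, and it is within $C\delta$ of $|z-1|$. It is thus comparable to $\delta+|\omega|$, and (1) holds with $d=2$. Theorem 1 and Proposition 7 give the following comparison.

| model | hidden units | misfit allowed | least error |
|---|---|---|---|
| Gaussian rEFH | any number | $C$ | $\asymp\delta^{2/3}$ |
| Gaussian rEFH | any number | $\alpha\log(1/\delta)+C$, $0\le\alpha\le\frac14$ | $\asymp\delta^{(2+\alpha)/3}$ |
| Gaussian RTRBM | 2 | 0 (predictive) | $\mathcal E_*\asymp\delta^{3/4}$ |
| free-variance rEFH | 2 | 0 | $\mathcal E_*\asymp\delta^{3/4}$ |

### 4.2 A perfect fit that is far from optimal

The case $\varepsilon=0$ of the lower bound is neither vacuous nor loose.

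**Proposition 8.** *In the setting of Theorem 1, let $s=1$. Then a Gaussian rEFH with one hidden unit has $\mathcal D=0$ and $\mathcal E\asymp\delta^{2/3}$.*

**Proof.** Take the cascade with $m=1$, pole $a=1-w$, and all-pass function $b=(1-az)/(z-a)$. Both $u_{0,t}$ and $u_{1,t}$ have variance 2. By (8), $\mathcal D=0$ exactly when their covariance $\int(1+g)\operatorname{Re}b$ vanishes.

At $a=0$ this covariance is $\int g\cos\omega\ge1-C\delta^2>0$. By dominated convergence it is continuous in $a$, and it tends to $-2$ as $a\to1$. So it vanishes at some $a\in(0,1)$.

At that point $\int|1-b|^2(1+g)=4$. Since $\int|1-b|^2=2+2a$, we get $\int|1-b|^2g=2w$. But $|1-b|\le2|\omega|/w$, so (2) gives $w^3\le C\delta^2$.

The decoder of Lemma 5 has $\psi=\frac a{1+a}(1-b)$. Hence $\mathcal E\le w/2+w\le C\delta^{2/3}$. Theorem 1(a) supplies the reverse inequality. ∎

## 5. Conclusions

The optimality theorem for the rEFH cannot be extended to unit-variance Gaussian networks observing smooth, rapidly sampled signals. For these networks, bounded misfit rules out even a constant-factor approximation to the optimal filter. The gap to the RTRBM persists at every width, and each improvement in the filtering rate has a price in nats that we have determined up to an additive constant.

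Freeing the recurrent variances makes perfect fit and optimal inference compatible for state-space signals. It does not make the first imply the second, since the network of Proposition 8 remains a perfect fit in the larger class. Whether learning then favors the optimal solution is open.

Theorem 1 is asymptotic, and for $d=2$ the gap $\delta^{-1/12}$ opens slowly. The proofs also use the linearity of the hidden means throughout. They therefore do not conflict with the published experiments, which use Bernoulli units at a fixed sampling interval. We do not know whether saturating units obey a similar law.

## Appendix A. The modes of an accurate filter

We prove Lemma 3. The optimal decoder is linear in $R_t$, so the function $\psi$ in (3) has the form
$$\psi(z)=\kappa\,\frac{\prod_i(z-z_i)}{\prod_{j=1}^N(z-a_j)} .$$
The $a_j$ are the eigenvalues of $U$, and there are at most $N$ zeros $z_i$. We do not cancel common factors. Since $\mathcal E<1$, (3) shows that $\kappa\ne0$. Define
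$$T(\rho)=|\kappa|\,\frac{\prod_i\max(\rho,|1-z_i|)}{\prod_j\max(\rho,|1-a_j|)} .$$

**Step 1: $T$ approximates $|\psi|$.** This is an elementary estimate in the spirit of Cartan's lemma. Fix $0<\rho\le\frac12$, and parametrize an arc of the upper unit semicircle by $r=|z-1|\in[\rho,2\rho]$. For any $a\in\mathbb C$ of rate $\alpha$,
$$|r-\alpha|\le|z-a|\le3\max(\rho,\alpha).$$

Consider the quantity $\big|\log\big(|z-a|/\max(\rho,\alpha)\big)\big|$. If $\alpha\ge4\rho$, it is at most $\log3$. Otherwise it is at most $\log3+\log(4\rho/|r-\alpha|)$. In either case its mean over $r$ is bounded by an absolute constant.

Sum over the at most $2N$ factors and apply Markov's inequality. For $H=e^{C_0(N+1)}$, with $C_0$ absolute, we obtain
$$T(\rho)/H\le|\psi|\le HT(\rho)$$
for at least half of the values of $r$. The corresponding set $\Omega_\rho$ of frequencies lies in $[0,\pi\rho]$ and has length at least $\rho/2$.

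**Step 2: bounds on $T$.** Restricting the first integral in (3) to $\Omega_\rho$ gives
$$T(\rho)^2\le CH^2\mathcal E\,(\rho/\delta)^{2d-1}\qquad(\delta\le\rho\le\tfrac12). \tag{10}$$
If $\rho\ge60\mathcal E$, the second integral forces $|1-\psi|\le\frac12$ somewhere on $\Omega_\rho$. Hence
$$1/(2H)\le T(\rho)\le2H\qquad(60\mathcal E\le\rho\le\tfrac12). \tag{11}$$

**Step 3: eliminating the zeros.** Take $C_1$ large enough that $e^\eta\ge300H^2$. Then (11) holds throughout $[60\mathcal E,300H^2\mathcal E]$.

As a function of $\log\rho$, the function $\log T$ is continuous and piecewise linear. Its slope is the number of zeros of rate below $\rho$, minus the number of such poles. If this integer were positive throughout the interval, $T$ would grow by a factor of at least $5H^2$, contradicting (11). So the interval contains a point $w$, not a breakpoint, below which there are at least as many poles as zeros.

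Let $\rho\le w$. In the ratio $T(\rho)/T(w)$, factors of rate above $w$ cancel, and each zero of rate below $w$ contributes at least $\rho/w$. Therefore
$$\frac{T(\rho)}{T(w)}\ \ge\prod_{j:\,|1-a_j|<w}\frac{\rho}{\max(\rho,|1-a_j|)}. \tag{12}$$

List the pole rates lying in $(\delta,w)$ in decreasing order, pad the list with copies of $\delta$, and call its first $d$ entries $w_1,\dots,w_d$. By (4), $\delta\le w$, so all of them are at most $w\le e^\eta\mathcal E$. At $\rho=w_d$, the right side of (12) equals $\prod_{j<d}w_d/w_j$. Combining this with (10) and (11) gives
$$\prod_{j<d}(w_d/w_j)^2\le CH^4\mathcal E\,(w_d/\delta)^{2d-1}.$$
This is (5), once $C_1$ is also large enough that $e^\eta\ge CH^4$. ∎

## Appendix B. The cost of those modes

We prove Lemma 4. The case $n=0$ is trivial. Let the eigenvalues be $a_1,\dots,a_n$, and put $\sigma_j^2=1-|a_j|^2$. Then
$$|a_j|\ge\tfrac12,\qquad 0<\sigma_j^2\le2(1-|a_j|)\le2w_j.$$

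**Step 1: the variance that the model expects.** The Schur decomposition gives a complex $n\times N$ matrix $P$ with orthonormal rows such that $PU=A_0P$, where $A_0$ is lower triangular with diagonal $a_1,\dots,a_n$. Thus
$$PR_t=A_0PR_{t-1}+PWY_t .$$

Let $C_p$ and $C_q$ be the Hermitian covariances of $PR_{t-1}$ under the data and the model. Cauchy interlacing, applied to $J^{1/2}\Sigma J^{1/2}$, gives
$$\lambda_1\cdots\lambda_n\le\det C_p/\det C_q .$$

The recurrent block of $J^{-1}$ dominates $(I-U^\top U)^{-1}$. Also $U^\top U\succeq U^\top P^*PU=P^*A_0^*A_0P$. Hence $C_q\succeq(I-A_0^*A_0)^{-1}$. The $j$th diagonal entry of $I-A_0^*A_0$ is at most $\sigma_j^2$, so Hadamard's inequality yields
$$\det C_q\ge\prod_j\sigma_j^{-2}.$$

**Step 2: normalizing the noise.** The observation noise contributes
$$\Gamma=\sum_{k\ge0}A_0^k(PW)(PW)^*A_0^{*k}$$
to $C_p$. From $GG^\top\preceq I$ we get $(PW)(PW)^*\preceq I-A_0A_0^*$, and so $\Gamma\preceq I$. A null vector of $\Gamma$ would give a combination of hidden means with zero impulse response, which $\Sigma\succ0$ forbids.

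Write $\Gamma=QQ^*$ with $Q$ lower triangular, and set
$$A=Q^{-1}A_0Q,\qquad B=Q^{-1}PW,\qquad u_j=\sigma_j\,(Q^{-1}PR_{t-1})_j .$$
Then $A$ is lower triangular with diagonal $a_1,\dots,a_n$, and $AA^*+BB^*=I$. This is the triangular input-balanced form (Mullhaupt and Riedel, 1997). The noise part of $u_j$ has variance $\sigma_j^2$. By Step 1 and $\det\Gamma\le1$,
$$\lambda_1\cdots\lambda_n\le\frac{\det C_p}{\det\Gamma}\prod_j\sigma_j^2=\det\operatorname{Cov}(u). \tag{13}$$

**Step 3: the transfer functions are bounded.** The rows of $[A\ B]$ are orthonormal, and row $j$ has norm $\sigma_j$ once its diagonal entry is deleted. So $|B_j|\le\sigma_j$. For $i<j$, orthogonality of rows $i$ and $j$ gives $|A_{ji}||a_i|\le\sigma_i\sigma_j$, whence $|A_{ji}|\le2\sigma_i\sigma_j$.

Let $f_j(z)$ be the transfer function from $Y$ to $u_j$, namely $\sigma_j$ times row $j$ of $(zI-A)^{-1}B$. Forward substitution gives
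$$|f_j(z)|\le\frac{\sigma_j^2}{|z-a_j|}\Big(1+2\sum_{i<j}|f_i(z)|\Big).$$
On the unit circle, $\sigma_i^2/|z-a_i|\le2$ for all $i$. On the disc $|z-1|\le w_j/2$, this ratio is at most 4 for all $i\le j$, because $w_i\ge w_j$. By induction, $|f_j|\le C$ on both sets, and $f_j$ is analytic on the disc.

**Step 4: the variance that the data supply.** Expand
$$f_j(z)h=\sum_{k=0}^{m-2}t_{jk}(z-1)^k+r_j(z).$$
Cauchy's estimates give $|t_{jk}|\le Cw_j^{-k}$. On the unit circle,
$$|r_j(z)|\le C(|\omega|/w_j)^{m-1}.$$
For $|z-1|\le w_j/4$ this is the Taylor remainder bound. Elsewhere it follows by bounding $f_jh$ and each term of the sum separately.

Let $\Delta^kS_t$ be the $k$th forward difference of the signal. By (2), its $L^2$ norm is at most $C\delta^k$. We have obtained
$$u_j=\sum_{k=0}^{m-2}t_{jk}\,\Delta^kS_t+v_j, \tag{14}$$
where $v_j$ collects the remainder and the noise. Using (2) again, with $m-1\le d-1$,
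$$\|v_j\|^2\le C(\delta/w_j)^{2m-2}+2w_j\le C\theta\,(\delta/w_j)^{2m-2},$$
$$\|t_{jk}\Delta^kS_t\|\le C(\delta/w_j)^k\le C(\delta/w_j)^{m-1}(w/\delta)^{m-1-k}.$$

The Gram determinant $\det\operatorname{Cov}(u)$ equals $\|u_1\wedge\dots\wedge u_n\|^2$. Expanding the exterior product by (14) gives at most $d^d$ terms. A term vanishes if it uses the same $\Delta^kS_t$ twice. By Hadamard's inequality, each remaining term has norm at most
$$C\,\theta^{n/2}\,(w/\delta)^{1+2+\dots+(m-1)}\prod_j(\delta/w_j)^{m-1}.$$
Summing, squaring and applying (13) proves the lemma. ∎

## Appendix C. Stationary points of the learning rule

We prove Proposition 6.

**The stationarity condition.** Put $\Theta=\Sigma-J^{-1}$ and $A=G^\top G$. The expected likelihood update is proportional to $G\Theta$.

One Gibbs sweep maps $V$ to $AV$ plus independent noise, and preserves the covariance $J^{-1}$. The expected $n$-step contrastive-divergence update is therefore proportional to $G(\Theta-A^n\Theta A^n)$. Suppose that it vanishes. In an eigenbasis of $A$, with eigenvalues $\alpha_i\in[0,1)$, we get $\alpha_i(1-\alpha_i^n\alpha_j^n)\Theta_{ij}=0$, and so $A\Theta=0$.

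Under either rule, then, $G\Theta=0$. For static Gaussian harmoniums this agreement between the rules is known (Karakida et al., 2016).

**Removing unused units.** If $G^\top v=0$, then $v^\top R_t=0$, so $\Sigma(v,0)=0$. It follows that
$$0=GJ^{-1}(v,0)=(I-GG^\top)^{-1}Uv.$$
Such a hidden direction has neither incoming nor outgoing weights. After a rotation we may delete all such directions, preserving both $\mathcal E$ and the equation $G\Theta=0$.

So assume that $G$ has full row rank $N$. Then
$$\operatorname{Cov}R_t=GJ^{-1}G^\top=GG^\top(I-GG^\top)^{-1}\succ0 ,$$
and $\Sigma\succ0$ because $Y_t$ contains fresh noise.

Since $M=1$, the kernel of $G$ is spanned by a unit vector $k$. As $\Theta$ is symmetric, $\Theta=(\lambda-1)kk^\top$ for some $\lambda$. Since $Jk=k$, the $\lambda_i$ consist of $N$ ones and $\lambda$. By Lemma 2,
$$\lambda=1+s-N>0 .$$
If $\lambda=1$, the reduced network fits perfectly, and Theorem 1(a) gives $\mathcal E\ge c\,\delta^{2/3}$.

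**The case $\lambda\ne1$.** Let $\pi_0=\operatorname{Var}(S_t\mid V_t)$, and let $k_Y$ be the last entry of $k$. We have
$$\Sigma^{-1}=J+(\lambda^{-1}-1)kk^\top,\qquad \operatorname{Var}(Y_t\mid R_{t-1})=1/(1-\pi_0).$$
The last diagonal entry of $\Sigma^{-1}$, and the factorization $\det\Sigma=\det\operatorname{Cov}(R_{t-1})/(1-\pi_0)$, give respectively
$$|W|^2=\pi_0+(\lambda^{-1}-1)k_Y^2,\qquad \det(GG^\top)=\lambda(1-\pi_0). \tag{15}$$

Next,
$$\mathbb E[S_t\mid V_t]=Y_t-(\Sigma^{-1}V_t)_Y=W^\top R_t-(\lambda^{-1}-1)k_Y\,k^\top V_t .$$
The variable $k^\top V_t$ has variance $\lambda$ and is independent of $R_t$, because $\Sigma k=\lambda k$ and $Gk=0$. Therefore
$$\mathcal E=\pi_0+(1-\lambda)^2k_Y^2/\lambda .$$

If $\lambda>1$, then $\det(GG^\top)\le1$ and (15) give $\mathcal E\ge\pi_0\ge1-1/\lambda$.

If $\lambda<1$, project the last coordinate vector onto the row space of $G$. All eigenvalues of $GG^\top$ are below one, so
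$$1-k_Y^2=W^\top(GG^\top)^{-1}W\le|W|^2/\det(GG^\top).$$
With (15), this gives $\lambda(1-\pi_0)(1-k_Y^2)\le\pi_0+(\lambda^{-1}-1)k_Y^2$. Hence
$$\lambda\le(1+\lambda)\pi_0+k_Y^2/\lambda\le\mathcal E/(1-\lambda)^2 .$$

Finally, if $s$ is an integer, then either $\lambda=1$, or $\lambda\ge2$ and $\mathcal E\ge\frac12$. If $s$ has fractional part $f>0$, then either $\lambda=f$ or $\lambda\ge1+f$. Both alternatives give $\mathcal E\ge f(1-f)^2$. ∎
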